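# How Much Can Extra Information Hurt in Bandit Learning? Sharp Factors for UCB and for the Class of Index Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnamurthy (2026) showed that free, unbiased extra samples can strictly increase the regret of UCB. We determine the size of this effect and show that it is not peculiar to optimism. The *degradation factor* of an algorithm is the worst ratio between its regrets with and without extra information on the same instance. For $K$ actions and long horizons, we compute the factor of UCB exactly: it is about $4.55$ for $K=2$ and $K+2\sqrt K+O(1)$ in general. We then consider all consistent index algorithms, deterministic or randomized, whose indices converge to the true means. Each has factor at least an explicit constant $\kappa_K\sim\sqrt{K/e}$, which exceeds one for every $K\ge3$. We construct an algorithm in this class that attains $\kappa_K$, so the bound is exact for every $K$. Thompson Sampling also degrades, by a factor $\Omega(K)$, and it does so even with two actions.

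## 1 Introduction

In statistical estimation, a larger i.i.d. sample rarely does harm. A bandit algorithm, however, uses its samples for two purposes: to estimate the rewards, and to decide which actions still deserve exploration. A free sample of one action can therefore push the algorithm towards a worse one.

Krishnamurthy (2026) formalized this phenomenon. The main theorem of that paper gives a two-armed instance on which extra samples strictly increase the regret of UCB (Auer et al., 2002). The increase is quantified only for noiseless rewards. The paper attributes it to optimism and presents Thompson Sampling (TS; Thompson, 1933) as an algorithm that appears to benefit instead. This leads to our question:

> *By what factor can extra information multiply regret, and can a better choice of index prevent it?*

We answer the first part exactly for UCB. The answer to the second part is no once there are three actions, and we find the smallest factor that can be achieved. The table lists the factors for long horizons; $p\in(0,1/2)$ is an absolute constant.

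| Algorithm | $K=2$ | $K=3$ | large $K$ |
|---|---|---|---|
| UCB | $\approx4.55$ | $\approx6.44$ | $K+2\sqrt K+O(1)$ |
| Thompson Sampling | $\ge2(1-p)>1$ | $\ge6/5$ | $\ge pK$ |
| Best consistent calibrated index algorithm | $1$ | $6/5$ | $\sim\sqrt{K/e}$ |

### 1.1 Our Contributions

- **The exact degradation of UCB.** For every sub-Gaussian instance, we determine to first order the largest regret that extra information can cause. This gives the exact factor, and a worst-case additive increase of order $\sqrt{KT\log T}$ (Theorem 1).
- **Degradation of a whole class.** Every consistent calibrated index algorithm has factor at least $\kappa_K$ (Theorem 2). Thompson Sampling degrades for every $K\ge2$ (Theorems 2 and 3).
- **A matching algorithm.** An index algorithm that is optimistic about a small random set of actions, and pessimistic about the rest, attains $\kappa_K$ (Theorem 4).

### 1.2 Related Work

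**Harmful extra information.** The closest work is Krishnamurthy (2026), whose model and notion of non-degradation we use. Earlier, Madhushani and Leonard (2020) reported that sharing observations of the optimal action harms UCB-type rules in a multi-agent model. In ranking and selection, more samples can lower the probability of a correct choice (Peng et al., 2015).

**Auxiliary and offline data.** Shivaswamy and Joachims (2012) studied bandits with historical samples. Gur and Momeni (2019) allowed arbitrary arrival times and proved that UCB and TS retain optimal minimax rates. Banerjee et al. (2022) replay historical samples only when the base algorithm asks for them. Sentenac et al. (2025) observed that UCB over-explores actions missing from the offline data, and combined it with a pessimistic rule. Their benchmarks are minimax regret and the logging policy. Ours is the same algorithm on the same instance without the data.

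**Precise dynamics.** Kalvit and Zeevi (2021) and Han et al. (2024) showed that the play counts of UCB are asymptotically deterministic. The formula $V$ in Section 3, for regret without extra information, is due to Han et al., who treat Gaussian rewards and a fixed exploration rate. What is new in Theorem 1 is the worst case over designs and the resulting factor. Our Brownian limit for TS is in the spirit of the diffusion limits of Kuang and Wager (2021).

## 2 Setting and Preliminaries

There are $K\ge2$ actions and $T$ rounds. An *instance* $\nu$ gives action $i$ a 1-sub-Gaussian reward distribution with mean $\mu_i\in[0,1]$. It is *Gaussian* if these distributions are $\mathcal N(\mu_i,1)$. Write $\mu_\star=\max_i\mu_i$ and $\Delta_i=\mu_\star-\mu_i$. Limits are taken as $T\to\infty$ with $K$ fixed; statements about large $K$ concern the limiting constants.

**Extra information.** A *design* $D=(D_i(t))$ is an array of nonnegative integers, fixed in advance and unknown to the learner. Before choosing its action $a(t)$ in round $t$, the learner receives $D_i(t)$ free independent samples of each action $i$.

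We generate all samples of action $i$, played or free, by reading an i.i.d. tape $X_{i,1},X_{i,2},\dots$ in order. Let $n_i(t)$ be the number of entries read when $a(t)$ is chosen. Let $\hat\mu_{i,n}$ be the average of the first $n$ entries, and abbreviate $\hat\mu_i=\hat\mu_{i,n_i(t)}$.

**Regret and degradation.** If action $i$ is played $N_i$ times, the regret is
$$R(\mathrm{Alg},\nu,D,T)=\sum_i\Delta_i\,\mathbb E N_i .$$
We write $R(D)$ when the other arguments are clear. The design with no extra samples is $\mathbf 0$.

**Definition 1 (Degradation factor).** $\Gamma_T(\mathrm{Alg})$ is the infimum of all $c\ge1$ such that $R(D)\le cR(\mathbf 0)$ for every instance and design at horizon $T$.

Thus an algorithm is non-degrading on all instances beyond a threshold $T_0$ exactly when $\Gamma_T=1$ for all $T>T_0$. As with minimax regret, the worst instance may depend on $T$.

**Definition 2 (Calibrated index algorithm).** An *index algorithm* draws a seed $\omega$, independent of the tapes, and in round $t$ plays an action maximizing
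$$I_i(t)=f_{i,t}(X_{i,1},\dots,X_{i,n_i(t)};\omega)\in[-\infty,\infty].$$
The measurable functions $f_{i,t}$ may depend on $K$ and $T$. Ties are broken by any function of the history and the seed. The algorithm is *calibrated* if, for all fixed $T,i,t$ and $\mu\in[0,1]$, on an $\mathcal N(\mu,1)$ tape,
$$f_{i,t}(X_{i,1},\dots,X_{i,n};\omega)\to\mu\quad\text{in probability as }n\to\infty .$$

No symmetry, monotonicity or continuity is assumed, and the actions may share randomness. The two main examples are
$$\text{UCB: }\ I_i(t)=\hat\mu_i+\sqrt{\frac{2\log t}{n_i(t)}},\qquad\quad \text{TS: }\ I_i(t)=\hat\mu_i+\frac{Z_{i,t}}{\sqrt{n_i(t)}},$$
where the $Z_{i,t}$ are independent standard normals, and $I_i(t)=\infty$ if $n_i(t)=0$.

Following Lai and Robbins (1985), an algorithm is *consistent* if $R(\mathbf 0)=o(T^a)$ for every $a>0$ on every fixed Gaussian instance. UCB and TS have $O(\log T)$ regret on such instances, so both are consistent. For UCB see Lemma 5 below; for TS see Lattimore and Szepesvári (2020, Chapter 36).

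## 3 UCB degrades by a factor of about $K$

Let $L=2\log T$. Given an instance, let $x>0$ solve $\sum_i L/(\Delta_i+x)^2=T$, and define
$$V=\sum_i\frac{\Delta_iL}{(\Delta_i+x)^2},\qquad W=\max\Big\{\sum_i\Delta_iy_i:\ 0\le y_i\le\frac L{\Delta_i^2},\ \sum_iy_i\le T\Big\},$$
with $L/0=\infty$. Define also
$$\rho_K=(1+x_K)^2,\qquad\text{where }x_K>0\text{ solves }\ \frac{K-1}{x_K^2}+\frac1{(1+x_K)^2}=1 .$$
Since $\sqrt{K-1}<x_K<\sqrt K$, we have $\rho_K=K+2\sqrt K+O(1)$.

**Theorem 1.** *The following hold for UCB.*

*(a) Uniformly over instances,*
$$R(\mathbf 0)=(1+o(1))V\qquad\text{and}\qquad\sup_DR(D)=(1+o(1))W .$$
*Designs that deliver all their samples in round one suffice for the second statement.*

*(b) $\lim_{T\to\infty}\Gamma_T(\mathrm{UCB})=\rho_K$.*

*(c) The largest additive increase satisfies*
$$\big(\tfrac34-o(1)\big)\sqrt{2\lfloor K/2\rfloor T\log T}\ \le\ \sup_{\nu,D}\big[R(D)-R(\mathbf 0)\big]\ \le\ (1+o(1))\sqrt{2(K-1)T\log T}.$$

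The proof is in Appendix A. The quantity $W$ is the largest regret compatible with the usual bound of about $L/\Delta_i^2$ plays of action $i$. Without extra information UCB stays below $W$, because the optimal action retains a bonus $x$. Extra samples can remove that bonus and steer the plays to the worst actions. They make the usual bound tight on every instance.

The extremal instance has $K-1$ optimal actions and one action with gap $\sqrt{L/T}$. Without extra information, UCB plays the suboptimal action in a fraction $1/\rho_K$ of the rounds. With it, UCB plays that action in almost every round. On a fixed instance $W/V\to1$, so a factor bounded away from one requires gaps that shrink with $T$.

*Remark.* Our UCB is the one defined in the main text of Krishnamurthy (2026). That paper also uses a variant with the total number of samples in place of $t$ inside the logarithm. This variant can be driven to linear regret on a fixed two-armed instance. If the optimal action receives $\lceil e^{t^3}\rceil$ samples in round $t$, its bonus tends to zero while the other bonus exceeds $t$.

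## 4 Every consistent calibrated index algorithm degrades

For $2\le k\le K$ and integers $0\le m\le K$, let
$$\psi_k(m)=\binom{K-m}{k-1}\Big/\binom K{k-1}.$$
This is the probability that an $m$-subset and a $(k-1)$-subset of $[K]$ are disjoint when either one is uniformly random. Extend $\psi_k$ to $[0,K]$ by linear interpolation, and set
$$\kappa_K=\min\{m\in[1,K]:\ k\,\psi_k(m)\le m\ \text{ for all }2\le k\le K\}.\tag{1}$$
Direct substitution gives $\kappa_2=1$, $\kappa_3=6/5$ and $\kappa_4=4/3$.

**Theorem 2.** *Let Alg be a consistent calibrated index algorithm. For every $\rho\in[1,\kappa_K)$ there is a $c>0$ such that, for all large $T$, some Gaussian instance and some design satisfy*
$$R(D)\ge\rho R(\mathbf 0)+cT^{1/6}.$$
*Hence $\liminf_T\Gamma_T(\mathrm{Alg})\ge\kappa_K$. Moreover, $\kappa_K>1$ for $K\ge3$, and $\kappa_K\sim\sqrt{K/e}$.*

Some restriction on the algorithm is necessary, since an algorithm that discards all extra samples has factor one.

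Appendix B has the proof. To see the idea, suppose that all means are nearly equal. Call an action optimistic if its index exceeds the common mean, and let $m$ be the average number of optimistic actions.

- An action whose rivals are all known precisely is played whenever it is optimistic. Its share of the plays is then about $m/K$, against a usual share of $1/K$. So the factor is at least $m$.
- A precisely known action facing $k-1$ uncertain rivals is played whenever none of them is optimistic. Its share is then at least about $\psi_k(m)$, against a usual share of $1/k$. So the factor is at least $k\psi_k(m)$.

In each case, making that action slightly suboptimal turns its share into regret. This step resembles the classical fact that an unbiased test has constant power on the boundary of its hypotheses (Lehmann and Romano, 2005, Chapter 4).

The main difficulty is that the optimistic set depends on past plays, which differ between the two situations. We remove this dependence with a random design that masks the effect of the learner's plays on its sample counts.

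### 4.1 Thompson Sampling degrades even with two actions

Let $B$ be a standard Brownian motion and $\Phi$ the standard normal distribution function. Define
$$J=\int_0^1\frac{dv}{\Phi(B_v/\sqrt v)},\qquad p=\mathbb E[1/J].$$

**Theorem 3.** *We have $0<p<1/2$ and $\liminf_T\Gamma_T(\mathrm{TS})\ge pK$. For $K=2$, we have $\liminf_T\Gamma_T(\mathrm{TS})\ge2(1-p)>1$, and extra samples of the suboptimal action can increase the regret by $\Omega(\sqrt T)$.*

The proof is in Appendix C. Against a known action of equal mean, TS gives an unknown action only a share $p$ of the plays, because low estimates are revised more slowly than high ones. With two actions, UCB is harmed by samples of the better action and TS by samples of the worse one. The example in which TS improves in Krishnamurthy (2026) supplies a sample of the better action, so it does not conflict with Theorem 3.

## 5 Rationed optimism: attaining the optimal factor

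The proof of Theorem 2 suggests being optimistic about $\kappa_K$ actions on average, chosen uniformly at random. The algorithm Ration does this after a short screening phase. Related ideas, used for other purposes, are exploring only a random subset of the actions (Jin et al., 2023) and mixing upper and lower confidence bounds (Sentenac et al., 2025).

> **Algorithm Ration.** Set $\ell=\log T$, $\eta=(\log\ell)^{-1/2}$, $b=\lfloor\eta T\rfloor$, $\sigma=\sqrt{8\ell}$ and $H=\ell^4$. If $T$ is too small to have $\ell>1$ and $1\le b\le T/(2K)$, run UCB instead.
>
> **Phase 1** consists of $b$ cycles of $K$ rounds. Action $i$ has its *turn* in the $i$-th round of each cycle. Its index is $\hat\mu_i+H/\sqrt{n_i(t)}$ on its turn and $\hat\mu_i-\sigma/\sqrt{n_i(t)}$ otherwise. These values are $+\infty$ and $-\infty$, respectively, when $n_i(t)=0$.
>
> **Phase 2** consists of the remaining rounds. In each round, draw independently:
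> 1. a scale $u=\ell^{\zeta}/\sqrt T$, with $\zeta$ uniform on $[2,3]$;
> 2. multipliers $Y_1,\dots,Y_K$, each uniform on $[1,2]$;
> 3. a size in $\{\lfloor\kappa_K\rfloor,\lceil\kappa_K\rceil\}$ with mean $\kappa_K$, and a uniformly random set $\mathcal U\subseteq[K]$ of that size.
>
> Put $w_i=uY_i\min\{1,\sqrt{T/n_i(t)}\}$. The index is $\hat\mu_i+w_i$ for $i\in\mathcal U$ and $\hat\mu_i-w_i$ otherwise.

**Theorem 4.** *Ration is a calibrated index algorithm with regret $O(\log^8T)$ on every fixed instance, and $\lim_T\Gamma_T(\mathrm{Ration})=\kappa_K$. Consequently, for every $K\ge2$,*
$$\min_{\mathrm{Alg}}\ \liminf_{T\to\infty}\Gamma_T(\mathrm{Alg})=\kappa_K,$$
*where the minimum is over consistent calibrated index algorithms.*

The proof is in Appendix D. Phase 1 makes the estimation errors negligible. In Phase 2, the random scale ensures that each gap is usually either negligible or too large to overcome. Without extra information, the multipliers split the plays evenly among the actions with negligible gaps. With extra information, an action can gain only in the two ways described in Section 4, and (1) controls both.

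## 6 Conclusion

With three or more actions, no consistent calibrated index algorithm is safe from extra information. The smallest achievable degradation factor is $\kappa_K\sim\sqrt{K/e}$, while UCB and Thompson Sampling have factors at least linear in $K$. These results are asymptotic in $T$. Ration serves to show that the constant is exact, and our bound on its factor converges very slowly. We leave open whether an anytime algorithm with logarithmic regret can attain $\kappa_K$.

## A Proof of Theorem 1

Let action 1 be optimal. Put $g=\sqrt{L/T}$ and $\theta=L^{-1/4}$. All error terms in this appendix are uniform over instances and designs. We first bound the play counts from above and from below.

**Lemma 5.** *Under any design, $\mathbb EN_i\le(1+o(1))L/\Delta_i^2$ for every suboptimal action $i$.*

*Proof.* Let $z=\theta\Delta_i$. If $a(t)=i$, then $I_1(t)<\mu_\star-z$ or $I_i(t)\ge\mu_\star-z$. For $t\ge2$, a union bound over the sample count gives
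$$\mathbb P(I_1(t)<\mu_\star-z)\le\sum_{n\ge1}e^{-\frac n2\left(z+\sqrt{2\log t/n}\right)^2}\le\frac1t\sum_{n\ge1}e^{-z\sqrt{2n\log t}}\le\frac1{z^2\,t\log t}.$$
The first alternative therefore occurs at most $1+O(\log L)/z^2$ times in expectation.

Different plays of $i$ occur at different counts $n=n_i(t)$. The second alternative requires $n\le L/((1-2\theta)\Delta_i)^2$ or $\hat\mu_{i,n}-\mu_i>z$. The expected number of $n$ with the latter property is at most $\sum_{n\ge1}e^{-nz^2/2}\le2/z^2$. Hence
$$\mathbb EN_i\le2+\frac{L}{(1-2\theta)^2\Delta_i^2}+\frac{O(\sqrt L\log L)}{\Delta_i^2},$$
and the lemma follows because $\Delta_i\le1$. ∎

**Lemma 6.** *Fix $\varepsilon\in(0,1)$. Let $z\ge\varepsilon g$ and $c_i=L/(\Delta_i+z)^2$. Suppose the design gives $s_i\le c_i$ samples of action $i$ in round one and none later, where $\sum_i(c_i-s_i)\le(1-\varepsilon)T$. Then $\mathbb EN_i\ge(1-o(1))c_i-s_i$ for every $i$.*

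*Proof.* Since $c_i\le T/\varepsilon^2$, all counts are at most $T^2$ for large $T$. Let $G$ be the event that $|\hat\mu_{i,n}-\mu_i|\le\theta\sqrt{L/n}$ for all $i$ and $1\le n\le T^2$. The sub-Gaussian maximal inequality, applied on each block $2^r\le n<2^{r+1}$, gives
$$\mathbb P(G^c)\le2K(1+2\log_2T)\,e^{-\theta^2L/4}=o(1).$$
Put $\delta=2\theta$. On $G$, for large $T$ and all $T/L\le t\le T$,
$$\mu_i+(1-\delta)\sqrt{L/n_i(t)}\ \le\ I_i(t)\ \le\ \mu_i+(1+\delta)\sqrt{L/n_i(t)} .$$

Suppose that $G$ holds and $s_i+N_i\le(1-\delta)^2c_i$ for some $i$. Then $I_i(t)\ge\mu_\star+z$ in all these rounds. Any action $j$ played in one of them must have $s_j\le n_j(t)\le(1+\delta)^2c_j$. Counting the rounds gives
$$T-T/L\le\sum_j\big((1+\delta)^2c_j-s_j+1\big)\le(1-\varepsilon)T+3\delta KT/\varepsilon^2+K,$$
which is false for large $T$. So $s_i+N_i>(1-\delta)^2c_i$ on $G$, and taking expectations proves the lemma. ∎

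**Part (a), without extra information.** Let $v_i=L/(\Delta_i+x)^2$. Then $\sum_iv_i=T$ and $T/K\le v_1\le T$, so $x\ge g$.

Fix $\beta>0$. Lemma 6 applies with $s_i=0$, $z=(1+\beta)x$ and $\varepsilon=(1-(1+\beta)^{-2})/K$, the slack coming from action 1. Since $c_i\ge v_i/(1+\beta)^2$ and $\beta$ is arbitrary, $\mathbb EN_i\ge(1-o(1))v_i$ for all $i$. The counts sum to $T$, so also $\mathbb EN_i\le v_i+o(T)$.

Now fix $C>0$. If $\Delta_i\le Cx$, then $v_i\ge T/(K(1+C)^2)$, so $\mathbb EN_i\le(1+o(1))v_i$. If $\Delta_i>Cx$, Lemma 5 gives $\mathbb EN_i\le(1+o(1))(1+1/C)^2v_i$. As $C$ is arbitrary, $R(\mathbf 0)=(1+o(1))V$.

**Part (a), with extra information.** Lemma 5 and $\sum_iN_i=T$ give $R(D)\le(1+o(1))W$ for every design.

For the converse, let $y$ attain $W$. Fix $\varepsilon\in(0,1/2]$ and take $z=\varepsilon g$. Since $y_i\le L/\max\{g,\Delta_i\}^2$, we have $y_i/(1+\varepsilon)^2\le c_i$. Give action $i$
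$$s_i=\big\lfloor c_i-y_i/(1+\varepsilon)^2\big\rfloor$$
samples in round one. For large $T$, we have $\sum_i(c_i-s_i)\le T/(1+\varepsilon)^2+K\le(1-\varepsilon)T$. Lemma 6 yields
$$R(D)\ge\frac W{(1+\varepsilon)^2}-o(1)\sum_i\Delta_ic_i .$$
Here $\Delta_ic_i\le\varepsilon^{-2}\Delta_i\min\{T,L/\Delta_i^2\}\le\varepsilon^{-2}W$. Since $\varepsilon$ is arbitrary, (a) follows.

**Part (b).** By (a), it suffices to show that $\sup W/V=\rho_K$ over instances with a suboptimal action. Write $d_i=\Delta_i/g$ and $\bar x=x/g$, so that $\sum_j(d_j+\bar x)^{-2}=1$. We claim that
$$d_i+\bar x\le(1+x_K)\max\{1,d_i\}\quad\text{for every }i.$$
If this failed for some $i$, then $\bar x>x_K$ and $d_i+\bar x>1+x_K$. This would give $1<(K-1)x_K^{-2}+(1+x_K)^{-2}=1$, a contradiction. Therefore
$$W\le\sum_i\frac{\Delta_iT}{\max\{1,d_i\}^2}\le\rho_K\sum_i\frac{\Delta_iT}{(d_i+\bar x)^2}=\rho_KV .$$
The gaps $(0,\dots,0,g)$ give equality, since there $W=gT$ and $\bar x=x_K$.

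**Part (c).** A feasible $y$ has $\Delta_iy_i\le\sqrt{Ly_i}$. Cauchy–Schwarz over the suboptimal actions gives $W\le\sqrt{(K-1)LT}$.

For the lower bound, give $m=\lfloor K/2\rfloor$ actions the gap $\sqrt m\,g$ and make the others optimal. Then $W=\sqrt{mLT}$. Also $x\ge\sqrt{K-m}\,g\ge\sqrt m\,g$, so $V\le W/4$. Now apply (a). ∎

## B Proof of Theorem 2

Put $M=\lceil T^{3/5}\rceil$ and $\gamma=T^{-5/6}$, so that $\gamma T=T^{1/6}$. Suppose the first assertion fails for some $\rho\in[1,\kappa_K)$. Then, along a sequence of horizons,
$$R(D)\le\rho R(\mathbf 0)+o(\gamma T)\tag{2}$$
uniformly over Gaussian instances and designs. We work along this sequence. By averaging, (2) also holds for random designs that are independent of the tapes and the seed.

### B.1 Preparations

**Choosing a mean.** On an $\mathcal N(0,1)$ tape, each variable $f_{i,t}(X_{i,1},\dots,X_{i,n};\omega)$ has countably many atoms. There are countably many tuples $(T,i,t,n)$. Fix $\mu\in[1/2,3/4]$ that is an atom of none of these variables. Finite-dimensional Gaussian laws with different means are mutually absolutely continuous. So, on every Gaussian instance, almost surely none of these variables equals $\mu$.

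**Shifting means.** Suppose some means are shifted by $\pm\gamma$, and let $\Lambda$ be the likelihood ratio of the first $MT$ entries of all tapes. Under the unshifted law,
$$\mathbb E\Lambda^{12}\le e^{66KMT\gamma^2}=1+o(1),\qquad\text{and hence}\qquad\mathbb E|\Lambda-1|\le\sqrt{\mathbb E\Lambda^2-1}=o(1).\tag{3}$$

**Flooding.** Let $q(j)=\frac2M\sin^2(\pi j/M)$ for $1\le j<M$, and $q(j)=0$ otherwise. This is a probability distribution, the discrete form of the usual minimizer of Fisher information on an interval. To *flood* action $i$ is to draw $D_i(1),\dots,D_i(T)$ independently from $q$, and independently across actions. A flooded action has $n_i(t)\le MT$. Let $\tilde n_i(t)=\sum_{r\le t}D_i(r)$ be its count without the learner's plays.

**Lemma 7 (Flooding masks the plays).** *Flood a set $F$ of actions and use any deterministic design on the others. On any instance, the laws of*
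$$\big(X,\omega,(n_i(t))_{i\in F,\,t\le T}\big)\quad\text{and}\quad\big(X,\omega,(\tilde n_i(t))_{i\in F,\,t\le T}\big)$$
*are within $\pi\sqrt T/M=o(1)$ in total variation.*

*Proof.* Condition on $(X,\omega)$. By induction, the flooded counts through round $t-1$ determine the history up to and including $a(t-1)$. Given these counts, the next vector of increments has law $q^{\otimes F}$ with at most one coordinate shifted by one. The increments of $\tilde n$ have law $q^{\otimes F}$.

The Hellinger affinity between $q$ and its shift is
$$\sum_j\sqrt{q(j)q(j-1)}=\frac1M\sum_{j=1}^M\Big[\cos\frac\pi M-\cos\frac{(2j-1)\pi}M\Big]=\cos\frac\pi M .$$
Summing over the increments from the last round to the first shows that the two path laws have affinity at least $\cos^T(\pi/M)$. Laws with affinity $A$ are within $\sqrt{1-A^2}$ in total variation, and $1-\cos^{2T}(\pi/M)\le T\pi^2/M^2$. ∎

We now define one random set that describes all the runs below. Let every tape be $\mathcal N(\mu,1)$, flood every action, and let $\tau$ be an independent uniform round. Set
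$$\mathcal U=\big\{i:\ f_{i,\tau}(X_{i,1},\dots,X_{i,\tilde n_i(\tau)};\omega)>\mu\big\}.$$
Consider any run as in Lemma 7 in which the flooded actions are Gaussian with means $\mu\pm\gamma$. Replace their counts by $\tilde n$ using Lemma 7, and then their means by $\mu$ using (3). An index reads only its own tape and the seed, so
$$\{i\in F:I_i(\tau)>\mu\}\ \text{ and }\ \mathcal U\cap F\ \text{ have laws within }o(1)\text{ in total variation.}\tag{4}$$
The error bound does not depend on the means or the design of the other actions.

**Revealing.** To *reveal* an action of mean $\mu$ is to give it $s$ samples in round one and none later, where $s$ is chosen as follows.

For fixed $T$, the possible indices of the flooded actions form a finite family of random variables that does not depend on $s$. Their distance from $\mu$ is almost surely positive. A revealed action has a count in $[s,s+T)$, so by calibration all its possible indices tend to $\mu$ in probability as $s\to\infty$.

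We can therefore choose $s$ so that the following holds in all rounds with probability at least $1-1/T$. Each flooded index above $\mu$ is strictly above all revealed indices, and each other flooded index is strictly below them.

### B.2 Two constraints on the optimistic set

**Claim 8.** $\mathbb E|\mathcal U|\le\rho+o(1)$.

*Proof.* Let $\alpha_i=\mathbb EN_i/T$ when all means equal $\mu$ and the design is $\mathbf 0$. Then $\sum_i\alpha_i=1$.

Lower the mean of action $i$ to $\mu-\gamma$. By (3), $R(\mathbf 0)=\gamma T(\alpha_i+o(1))$. On this instance, flood $i$ and reveal all other actions. Outside an event of probability $1/T$, action $i$ is played whenever its index exceeds $\mu$. By (4),
$$R(D)\ge\gamma T\big(\mathbb P(i\in\mathcal U)-o(1)\big).$$
Now (2) gives $\mathbb P(i\in\mathcal U)\le\rho\alpha_i+o(1)$. Sum over $i$. ∎

**Claim 9.** *For $2\le k\le K$, we have $k\,\mathbb E\psi_k(|\mathcal U|)\le\rho+o(1)$.*

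*Proof.* Fix $S\subseteq[K]$ with $|S|=k$. Let $\nu^S$ be the Gaussian instance with mean $\mu$ on $S$ and mean $1/4$ elsewhere. Let $\alpha_i^S=\mathbb EN_i/T$ under $(\nu^S,\mathbf 0)$, and let $N_{\rm out}=\sum_{j\notin S}N_j$. The instance $\nu^S$ does not depend on $T$, so consistency gives $\mathbb EN_{\rm out}=o(T^a)$ for every $a>0$.

Fix $i\in S$ and raise the means of $S\setminus\{i\}$ to $\mu+\gamma$. By Hölder's inequality, (3) and $N_{\rm out}\le T$, the new expectation of $N_{\rm out}$ under design $\mathbf 0$ is
$$\mathbb E[\Lambda N_{\rm out}]\le(\mathbb E\Lambda^{12})^{1/12}\,T^{1/12}\,(\mathbb EN_{\rm out})^{11/12}=o(T^{1/6}).$$
Hence $R(\mathbf 0)=\gamma T(\alpha_i^S+o(1))$ on the new instance.

On this instance, flood $S\setminus\{i\}$, reveal $i$, and give no samples of the other actions. Outside an event of probability $1/T$, action $i$ beats every optimal action whenever no flooded index exceeds $\mu$. Each such round costs at least $\gamma$. By (4) and (2),
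$$\mathbb P\big(\mathcal U\cap(S\setminus\{i\})=\emptyset\big)\le\rho\alpha_i^S+o(1).$$
Sum over $i\in S$, use $\sum_{i\in S}\alpha_i^S\le1$, and average over $S$. For a uniform pair $(S,i)$, the set $S\setminus\{i\}$ is a uniform $(k-1)$-subset. The left side therefore becomes $k\,\mathbb E\psi_k(|\mathcal U|)$. ∎

### B.3 Completing the proof

By Pascal's rule, the first and second differences of $j\mapsto\binom j{k-1}$ are nonnegative. So $\psi_k$ is nonincreasing and convex. Jensen's inequality and Claims 8 and 9 give $k\psi_k(\rho+o(1))\le\rho+o(1)$. By continuity, $k\psi_k(\rho)\le\rho$ for every $k$. This contradicts $\rho<\kappa_K$.

It remains to estimate $\kappa_K$. The constraint $k=2$ in (1) reads $2(1-m/K)\le m$. Thus $\kappa_K\ge2K/(K+2)$, which exceeds one for $K\ge3$.

For integers $m\ge1$,
$$\psi_k(m)=\prod_{r=0}^{k-2}\Big(1-\frac m{K-r}\Big)_+\le e^{-(k-1)m/K},\qquad\text{so}\qquad k\psi_k(m)\le e^{m/K}\frac K{em}.$$
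If $m\sim c\sqrt K$ and $k=\lceil K/m\rceil$, the product tends to $1/e$. Hence $\max_kk\psi_k(m)\sim\sqrt K/(ec)$. For large $K$, such an $m$ is feasible in (1) if $c>e^{-1/2}$ and infeasible if $c<e^{-1/2}$. The feasible set is the interval $[\kappa_K,K]$, so $\kappa_K\sim\sqrt{K/e}$. ∎

## C Proof of Theorem 3

Consider the *solo process*, in which action 1 is played exactly when its TS index exceeds $1/2$.

**Lemma 10.** *If action 1 has rewards $\mathcal N(1/2,1)$, then $\mathbb EN_1/T\to p$ in the solo process. Moreover, $0<p<1/2$.*

*Proof.* Let $F(v)=1/\Phi(B_v/\sqrt v)$, which is continuous on $(0,1]$. We have $1/\Phi(y)=O(e^{y^2})$. By the law of the iterated logarithm, almost surely $F(v)=O(\log^3(1/v))$ as $v\to0$. Thus $F(v)\le Cv^{-1/4}$ for an almost surely finite random $C$. In particular $1\le J<\infty$, and so $p>0$.

By Cauchy–Schwarz, $1/J\le\int_0^1\Phi(B_v/\sqrt v)\,dv$. The inequality is almost surely strict, because $B_v/\sqrt v$ is not constant. The right side has mean $1/2$, so $p<1/2$.

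Let $\tau_n$ be the round of the $n$-th play, and let $S_m=\sum_{j\le m}(X_{1,j}-1/2)$. Then $\tau_1=1$. Given the tape, the waiting times $\tau_{m+1}-\tau_m$ are independent and geometric, with success probabilities $\Phi(S_m/\sqrt m)$. For each $n$, Brownian scaling lets us realize these probabilities, for $m<n$, as $1/F(m/n)$. By dominated convergence, almost surely,
$$\mathbb E\Big[\frac{\tau_n}n\,\Big|\,B\Big]=\frac1n+\frac1n\sum_{m=1}^{n-1}F(m/n)\to J,\qquad\mathrm{Var}\Big[\frac{\tau_n}n\,\Big|\,B\Big]\le\frac1{n^2}\sum_{m=1}^{n-1}F(m/n)^2\to0 .$$
So $\tau_n/n$ converges in law to $J$, and
$$\frac{\mathbb EN_1}T=\int_0^1\mathbb P\big(\tau_{\lceil vT\rceil}\le T\big)\,dv\ \to\ \int_0^1\mathbb P(vJ\le1)\,dv=p.\qquad∎$$

Fix $c>0$. Take the Gaussian instance in which actions $2,\dots,K$ have mean $1/2$ and action 1 has mean $1/2\pm c/\sqrt T$. By Pinsker's inequality, this shift changes the law of the first $T$ entries of its tape by at most $c$ in total variation.

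With equal means and design $\mathbf 0$, TS plays each action once and then treats the actions symmetrically, so $\mathbb EN_1=T/K$. After the shift, $\mathbb EN_1/T$ is within $c$ of $1/K$.

Now give $s$ samples of each of the actions $2,\dots,K$ in round one. For fixed $T$, their indices tend to $1/2$ in probability as $s\to\infty$. The index of action 1 almost surely never equals $1/2$. The plays of action 1 therefore agree with the solo process with probability tending to one. For $s$ large enough, Lemma 10 shows that $\mathbb EN_1/T$ is within $c+o(1)$ of $p$.

With the negative shift, action 1 is suboptimal, and
$$R(D)\ge c\sqrt T\,(p-c-o(1)),\qquad R(\mathbf 0)\le c\sqrt T\,(1/K+c).$$
With $K=2$ and the positive shift, action 2 is suboptimal, and
$$R(D)\ge c\sqrt T\,(1-p-c-o(1)),\qquad R(\mathbf 0)\le c\sqrt T\,(1/2+c).$$
Letting $T\to\infty$ and then $c\to0$ gives both bounds on the factor. In the second case, any fixed $c<(1/2-p)/2$ gives an increase of $\Omega(\sqrt T)$. ∎

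## D Proof of Theorem 4

Ration is an index algorithm whose seed consists of its Phase 2 draws. It is calibrated because, for fixed $T$, every width tends to zero as the sample count grows.

Write $\kappa=\kappa_K$ and order the actions so that $0=\Delta_1\le\dots\le\Delta_K$. Throughout, $T$ is large, and all error terms are uniform over instances and designs. We use $\mathbb E_D$ and $\mathbb E_{\mathbf 0}$ for the runs with and without extra information.

Under a given design, $n_i(t)$ has the form $\sum_{r\le t}D_i(r)+j$ with $t\le T$ and $0\le j<T$. Let $G$ be the event that $|\hat\mu_{i,n}-\mu_i|<\sigma/\sqrt n$ for every $i$ and every $n\ge1$ of this form. This event depends only on the tapes, and
$$\mathbb P(G^c)\le2KT^2e^{-\sigma^2/2}=2K/T^2.$$
So $G^c$ contributes $o(1)$ to any expected number of plays.

### D.1 Phase 1

Let $N_j'$ be the number of Phase 1 plays of action $j$. For suboptimal $j$, set
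$$h_j=\min\{b,H^2/\Delta_j^2\},\qquad c_j=\lceil\ell^{3/2}/\Delta_j^2\rceil .$$
Note that $h_j\to\infty$ uniformly.

**Lemma 11.** *On $G$, under any design, every action $j$ ends Phase 1 with*
$$n_j\ge\min\{b,(H-\sigma)^2/\Delta_j^2\},\tag{5}$$
*and every suboptimal action $j$ has*
$$N_j'\le(1+o(1))h_j+K\min\{b,c_j\}.\tag{6}$$

*Proof.* Off its turn, an action has index below its own mean. On its turn, action $j$ has index above $\mu_\star$ whenever $n_j\le(H-\sigma)^2/\Delta_j^2$, and it is then played. This proves (5). It also shows that action 1 is played on each of its turns.

After $c_j$ cycles, the index of action 1 therefore exceeds
$$\mu_\star-2\sigma/\sqrt{c_j}\ \ge\ \mu_j+(1-6\ell^{-1/4})\Delta_j .$$
For the rest of Phase 1, action $j$ can be played only on its turn, and only if $(H+\sigma)/\sqrt{n_j}\ge(1-6\ell^{-1/4})\Delta_j$. There are at most $(1+o(1))h_j$ such plays. The earlier cycles contain at most $K\min\{b,c_j\}$ rounds. ∎

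Without extra information, every sample is a play. So (5) gives
$$\mathbb E_{\mathbf 0}N_j'\ge(1-o(1))h_j.\tag{7}$$

### D.2 Phase 2

Fix a round $t$ of Phase 2. Condition on tapes in $G$ and on all earlier draws, so that only $u$, $Y$ and $\mathcal U$ remain random. Let $e_j=\hat\mu_j-\mu_j$.

Call action $j$ *live* if $\Delta_j<10\ell^3/\sqrt T$. A live action has $n_j\ge b$ by (5). Since $\sigma\sqrt{T/b}\le\ell$ and $w_j\ge\ell^2/\sqrt{\max\{n_j,T\}}$,
$$|e_j|\le w_j/\ell\quad\text{for every live }j.\tag{8}$$

Given $u$, call $j$ *near* if $\Delta_j\le\eta^2u$ and *far* if $\Delta_j\ge10u$. Near actions are live, and an action that is not live is far for every $u$. Call $u$ *clean* if every action is near or far. As $\log u$ is uniform on an interval of length $\log\ell=\eta^{-2}$,
$$\mathbb P(u\text{ is not clean})\le K\eta^2\log(10/\eta^2)=o(\eta).\tag{9}$$

A far action $j$ is never played. Indeed, (5) and $\sigma/\sqrt b\le u$ give
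$$|e_j|\le\max\Big\{\frac\sigma{\sqrt b},\ \frac{\sigma\Delta_j}{H-\sigma}\Big\}\le\frac{\Delta_j}2 .$$
Hence $I_j(t)\le\mu_\star-\Delta_j/2+2u\le\mu_\star-3u$. By (8), $I_1(t)\ge\mu_\star-2u(1+1/\ell)>\mu_\star-3u$.

**Lemma 12.** *Fix a clean $u$, and let $\{1,\dots,k\}$ be the near actions.*

*(i) Under design $\mathbf 0$, each near action is played with probability at least $1/k-O(\eta^2)$.*

*(ii) Under any design, for $2\le r\le k$, an action in $\{r,\dots,k\}$ is played with probability at most $\kappa(k-r+1)/k+O(1/\ell)$.*

*Proof.* (i) Let $\xi_i=1$ for $i\in\mathcal U$ and $\xi_i=-1$ otherwise. All counts are below $T$, so $w_i=uY_i$. By (8), every near action satisfies
$$\big|I_i(t)-\mu_\star-u\xi_iY_i\big|\le(\eta^2+2/\ell)\,u\le2\eta^2u.$$
With probability $1-O(\eta^2)$, the values $\xi_iY_i$ are pairwise more than $4\eta^2$ apart. The near action with the largest value is then played. These values are exchangeable, which proves (i).

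(ii) Let $j_0$ be the near action with the smallest width. The counts are fixed by our conditioning, and the variables $\log Y_i$ are independent with bounded densities. So with probability $1-O(1/\ell)$,
$$(1+1/\ell)\,w_{j_0}<(1-1/\ell)\,w_i\quad\text{for every other near action }i.\tag{10}$$
Condition on a value of $Y$ satisfying (10). This fixes $j_0$ and leaves the law of $\mathcal U$ unchanged. Each action lies in $\mathcal U$ with probability $\kappa/K\le\kappa/k$. The set $\mathcal U$ misses a given $(k-1)$-set with probability $\psi_k(\kappa)$, which is at most $\kappa/k$ by (1).

*Case 1: $j_0<r$.* For $j\in\{r,\dots,k\}\setminus\mathcal U$, (8) and (10) give
$$I_j(t)\le\mu_j-(1-1/\ell)w_j<\mu_{j_0}-(1+1/\ell)w_{j_0}\le I_{j_0}(t).$$
So an action in $\{r,\dots,k\}$ is played only if $\mathcal U$ meets that set. This has probability at most $(k-r+1)\kappa/k$.

*Case 2: $j_0\ge r$.* Suppose that $\mathcal U$ misses $\{r,\dots,k\}\setminus\{j_0\}$ and contains some $i<r$. Then
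$$I_i(t)\ge\mu_i+(1-1/\ell)w_i>\mu_{j_0}+(1+1/\ell)w_{j_0}\ge I_{j_0}(t),$$
and $I_i(t)>\mu_i\ge\mu_j>I_j(t)$ for the other $j\in\{r,\dots,k\}$. So an action in $\{r,\dots,k\}$ is played only if $\mathcal U$ meets $\{r,\dots,k\}\setminus\{j_0\}$ or misses $\{1,\dots,k\}\setminus\{j_0\}$. This has probability at most $(k-r)\kappa/k+\kappa/k$. ∎

The law of $u$, and $k$ as a function of $u$, are the same in both runs. Removing the conditioning and using (9), we obtain for every $r\ge2$ and every round $t$ of Phase 2,
$$\mathbb P_D(a(t)\ge r)\le\kappa\,\mathbb P_{\mathbf 0}(a(t)\ge r)+o(\eta)\,\mathbf 1\{r\text{ is live}\}+O(T^{-2}).\tag{11}$$
The indicator is justified because, if $r$ is not live, no action $j\ge r$ is played in Phase 2 on $G$.

### D.3 Combining the phases

Fix $r$ with $\Delta_r>0$ and let $Q_r=\sum_{j\ge r}N_j$. By (6), (7), (11) and $\kappa\ge1$,
$$\mathbb E_DQ_r\le(\kappa+o(1))\,\mathbb E_{\mathbf 0}Q_r+K\sum_{j\ge r}\min\{b,c_j\}+o(b)\,\mathbf 1\{r\text{ is live}\}+o(1).$$
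By (7), $\mathbb E_{\mathbf 0}Q_r\ge(1-o(1))h_r$, and $h_r=b$ when $r$ is live. So the last two terms are $o(\mathbb E_{\mathbf 0}Q_r)$. Each term of the remaining sum is $o(\mathbb E_{\mathbf 0}N_j)$, as two cases show.

- If $\Delta_j\ge\ell/\sqrt T$, then $c_j\le2\ell^{3/2}/\Delta_j^2\le2T/\sqrt\ell$. Thus $c_j$ is both $o(H^2/\Delta_j^2)$ and $o(b)$. So $c_j=o(h_j)$, and (7) applies.
- If $\Delta_j<\ell/\sqrt T$, then $j$ is near for every $u$. Lemma 12(i) and (9) give $\mathbb E_{\mathbf 0}N_j\ge(1/K-o(1))T/2$, whereas $b=o(T)$.

Hence $\mathbb E_DQ_r\le(\kappa+o(1))\,\mathbb E_{\mathbf 0}Q_r$. In either run, the regret equals $\sum_{r\ge2}(\Delta_r-\Delta_{r-1})\,\mathbb EQ_r$, and the coefficients are nonnegative. We conclude that $\Gamma_T(\mathrm{Ration})\le\kappa+o(1)$.

Finally, on a fixed instance no suboptimal action is live once $T$ is large. On $G$, such actions are played only in Phase 1, so (6) bounds the regret by $O(H^2)=O(\log^8T)$. Ration is therefore consistent, and Theorem 2 gives the matching lower bound. ∎
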